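# Componentwise rates of convergence for a Tseng-type primal-dual method under partial uniform monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a component of the primal-dual algorithm of Combettes and Pesquet, with summable errors and variable step sizes, has an explicit rate of convergence as soon as the operator attached to that component is uniformly monotone at the solution. Kohlenbach and Pischke obtained such a rate when all of these operators are uniformly monotone, and otherwise a rate of metastability. Our rate is quadratic in the reciprocal of the modulus of uniform monotonicity, and this exponent is optimal. For a strongly monotone primal operator and step sizes bounded by a fraction $\sigma<1/\sqrt2$ of the admissible maximum, the worst-case complexity of the error-free method has exact order $\varepsilon^{-4}$. For convex programs with a strongly convex primal part, the exact order is $\varepsilon^{-2}$ for every $\sigma<1$.

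**Keywords:** Splitting algorithms, Tseng's algorithm, monotone inclusions, uniform monotonicity, rates of convergence, lower bounds

**MSC2010 Classification:** 47J25, 47H05, 49M27, 90C25.

## 1. Introduction

This paper studies the speed of the individual components of the Tseng-type primal-dual method of Combettes and Pesquet [6]. The method has one primal and $m$ dual components, each with its own monotone operator. It was analyzed quantitatively by Kohlenbach and Pischke [10], building on [9, 13]. If all $m+1$ operators are uniformly monotone at the solution, they obtain a rate of convergence of the form

$$\alpha(\varepsilon/2)+O\big(\varepsilon^{-2}+\Theta(\varepsilon/4)^{-2}\big),$$

where $\Theta$ is a joint modulus of uniform monotonicity and $\alpha$ is a Cauchy modulus for the errors [10, Theorem 4.8]. If only one operator is uniformly monotone, they obtain a rate of metastability for its component [10, Theorem 4.7]. This locates long intervals on which the component is close to its limit, but gives no time after which it stays close. The obstacle they point out is that a single component is not known to be quasi-Fejér monotone.

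We remove the uniform monotonicity assumption on the other $m$ operators. Let the step sizes be bounded away from zero and bounded above by $\sigma/\beta$, where $\sigma<1$ and $\beta$ is the Lipschitz constant of the explicit part of the method. A modulus $\Theta$ at the solution for one operator then gives its component a full rate of convergence

$$\alpha\big((1-\sigma)\varepsilon/18\big)+O\Big(\varepsilon^{-2\sigma^2/(1-\sigma^2)}\big(\varepsilon^{-2}+\Theta(\varepsilon/2)^{-2}\big)\Big)$$

in arbitrary Hilbert spaces (cf. Theorem 4.2). It uses no data beyond those of the rate of metastability in [10]. The exponent $2$ of $1/\Theta$ cannot be lowered (cf. Theorem 4.3). By contrast, under the assumptions of [10, Theorem 4.8], the first power of $1/\Theta$ suffices.

Suppose next that the operator has the modulus $\mu\varepsilon^q$, $q\ge2$, throughout a sufficiently large ball and that $\sigma<1/\sqrt2$. Then the additional power of $\varepsilon$ disappears. The error-free method has a rate of order $\varepsilon^{-2q}$, and this order is exact (cf. Corollary 4.4). So the order which [10] derives from $m+1$ assumptions is here the optimal order under just one. For convex programs with a strongly convex primal part, the exact order is instead $\varepsilon^{-2}$, for every $\sigma<1$ (cf. Theorem 4.6). We do not determine the optimal power of $\varepsilon$ for general inclusions when $\sigma\ge1/\sqrt2$, or when the modulus is only given at the solution.

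Among related results, Boţ and Hendrich [2] obtain faster rates under strong monotonicity assumptions, but for modified algorithms. For relaxed Peaceman-Rachford splitting, Davis and Yin [8] derive a distance bound of order $n^{-1/4}$ from the strong convexity of one summand. Their argument uses a nonexpansive iteration map, which Tseng's method does not have in general. Best-iterate residual bounds for Tseng's method (see e.g. [12]) do not control all late iterates.

Our proofs approximate an iterate by points of the graph of the underlying operator, trading distance against residual. The first rate comes from choosing the scale of this approximation according to $\varepsilon$, and the sharp rate from chaining all dyadic scales. Several ingredients have earlier sources. The view of Tseng's method as an inexact proximal method is due to Solodov and Svaiter [11]. The trade-off is measured by a variant of Peetre's $K$-functional, and interpolation for monotone operators goes back to D. Brézis [3]. Moving a comparison point towards the iterates is inspired by Zamani and Glineur [15]. Averaged shifts, which drive our lower bound, are familiar test cases for Krasnosel'skiĭ-Mann iterations (see [7]).

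Section 2 fixes terminology. Section 3 treats the inexact version of Tseng's algorithm. Section 4 transfers the results to the primal-dual method and proves the lower bounds.

## 2. Preliminaries

All Hilbert spaces are real, and operators are identified with their graphs. We write $\overline B_r(x)$ for a closed ball and $[n;m]:=[n,m]\cap\mathbb N$. We use two standard facts (see [1]). The resolvent $J_T:=(\mathrm{Id}+T)^{-1}$ of a maximally monotone operator $T$ is total and nonexpansive, with fixed point set $\operatorname{zer}T$. The sum of a maximally monotone operator and a total monotone Lipschitzian mapping is maximally monotone.

A *Cauchy modulus* for a series $\sum_n\delta_n$ of nonnegative reals is a function $\alpha:(0,\infty)\to\mathbb N$ with $\sum_{n\ge\alpha(\varepsilon)}\delta_n<\varepsilon$ for all $\varepsilon>0$.

**Definition 2.1.** Let $T$ be monotone on $\mathcal H$, let $P$ be an orthogonal projection and let $x\in D\subseteq\mathcal H$. A function $\Theta:(0,\infty)\to(0,\infty)$ is a *$P$-modulus for $T$ at $x$ on $D$* if

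$$\|P(y-x)\|\ge\varepsilon\ \to\ \langle y-x,w-u\rangle\ge\Theta(\varepsilon)$$

for all $\varepsilon>0$ and all $(x,u),(y,w)\in T$ with $y\in D$. It is a $P$-modulus *throughout* $D$ if this holds at every $x\in D$. For $P=\mathrm{Id}$ we simply speak of a *modulus*. We say that $\Theta$ has *type* $q\ge1$ if $\Theta(s\varepsilon)\ge s^q\Theta(\varepsilon)$ for all $s\in(0,1]$ and $\varepsilon>0$.

A modulus at a point is the notion used in [10, Theorems 4.7 and 4.8]. A $\mu$-strongly monotone operator has the modulus $\mu\varepsilon^2$, of type $2$, throughout the space.

## 3. The inexact Tseng algorithm under partial uniform monotonicity

Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone, let $B:\mathcal H\to\mathcal H$ be monotone and $\beta$-Lipschitzian, and put $T:=A+B$. The version of Tseng's method [14] introduced in [5] can be written as

$$(*)\qquad\begin{cases}z_n:=J_{\gamma_nA}\big(x_n-\gamma_n(Bx_n+a_n)\big)+b_n,\\ x_{n+1}:=z_n+\gamma_n(Bx_n+a_n)-\gamma_n(Bz_n+c_n),\end{cases}$$

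with absolutely summable errors $(a_n),(b_n),(c_n)$. Throughout, we assume

$$0<\gamma\le\gamma_n\le\Gamma,\qquad\Gamma\beta\le\sigma<1,\qquad\text{and put}\quad\kappa:=\frac{\sigma^2}{1-\sigma^2}.$$

We fix $\bar x\in\operatorname{zer}T$ and set $\delta_n:=3\Gamma\|a_n\|+2\|b_n\|+\Gamma\|c_n\|$. We let $\alpha$ be a Cauchy modulus for $\sum_n\delta_n$, and we take $R>0$ with $R\ge\|x_0-\bar x\|+\sum_n\delta_n$.

An exact step from $x_n$ is described by

$$\tilde z_n:=J_{\gamma_nA}(x_n-\gamma_nBx_n),\qquad s_n:=x_n-\tilde z_n,\qquad h_n:=\gamma_n(Bx_n-B\tilde z_n),$$

$$\tilde x_{n+1}:=\tilde z_n+h_n,\qquad u_n:=\gamma_n^{-1}(s_n-h_n).$$

Then $u_n\in T\tilde z_n$ and $\|h_n\|\le\sigma\|s_n\|$.

### 3.1. Basic estimates

The first lemma collects one-step estimates of a standard kind (compare [5, 11]).

**Lemma 3.1.** *Let $n\in\mathbb N$ and $(y,w)\in T$. Then $\|z_n-\tilde z_n\|\le\delta_n$, $\|x_{n+1}-\tilde x_{n+1}\|\le\delta_n$ and $\|x_n-\bar x\|\le R$. Moreover,*

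$$\|\tilde x_{n+1}-y\|^2+\|s_n-\gamma_nw\|^2+2\gamma_n\langle\tilde z_n-y,u_n-w\rangle\le\|x_n-y-\gamma_nw\|^2+\sigma^2\|s_n\|^2,\tag{1}$$

$$\|\tilde x_{n+1}-y\|^2\le\|x_n-y-\gamma_nw\|^2+\kappa\gamma_n^2\|w\|^2,\tag{2}$$

$$(1-\sigma)\|s_n\|\le\|x_n-y\|+2\Gamma\|w\|.\tag{3}$$

*Proof.* Nonexpansivity of the resolvent gives $\|z_n-\tilde z_n\|\le\Gamma\|a_n\|+\|b_n\|$. Hence

$$\|x_{n+1}-\tilde x_{n+1}\|\le(1+\sigma)\|z_n-\tilde z_n\|+\Gamma\|a_n\|+\Gamma\|c_n\|\le\delta_n.$$

With $e:=\tilde z_n-y$, the left-hand side of (1) equals

$$\|e+h_n\|^2+\|s_n-\gamma_nw\|^2+2\langle e,s_n-h_n-\gamma_nw\rangle=\|e+s_n-\gamma_nw\|^2+\|h_n\|^2,$$

which proves (1). The inner product in (1) is nonnegative by monotonicity. So (2) follows from the identity

$$\kappa\|v\|^2+\|s-v\|^2-\sigma^2\|s\|^2=(1-\sigma^2)\|s-(1+\kappa)v\|^2,$$

and (3) follows from $\|s_n-\gamma_nw\|\le\|x_n-y-\gamma_nw\|+\sigma\|s_n\|$. Finally, (2) for $(\bar x,0)$ gives $\|x_{n+1}-\bar x\|\le\|x_n-\bar x\|+\delta_n$, and so $\|x_n-\bar x\|\le R$. □

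Let $G:=\{(y,w)\in T\mid\|y-\bar x\|\le R\}$. For $x\in\mathcal H$ and $\lambda>0$, define

$$K(x,\lambda):=\inf_{(y,w)\in G}\big(\|x-y\|^2+\lambda\|w\|^2\big)^{1/2}.$$

This function is $1$-Lipschitzian in $x$, and $K(x,\lambda)\le\|x-\bar x\|$.

**Lemma 3.2.** *Let $n\in\mathbb N$, $\lambda>0$ and $\lambda':=\lambda+(1+\kappa)\gamma_n^2$. Then*

$$K(x_{n+1},\lambda)\le\big(1-\gamma_n^2/\lambda'\big)^{1/2}K(x_n,\lambda')+\delta_n.$$

*Proof.* Put $\tau:=\gamma_n^2/\lambda'\in(0,1)$. Given $(y,w)\in G$, define $(y^+,w^+)\in T$ by

$$y^++\gamma_nw^+=y+\tau(x_n-y).$$

The right-hand side lies in $\overline B_R(\bar x)$, and $J_{\gamma_nT}$ maps this ball into itself. Thus $(y^+,w^+)\in G$. By monotonicity,

$$\begin{aligned}0&\le2\gamma_n\langle y^+-y,w^+-w\rangle\\&=2\langle\tau(x_n-y),\gamma_n(w^+-w)\rangle-\gamma_n^2\big(\|w^+\|^2-\|w\|^2+\|w^+-w\|^2\big)\\&\le\tau^2\|x_n-y\|^2-\gamma_n^2\big(\|w^+\|^2-\|w\|^2\big).\end{aligned}$$

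Dividing by $\tau$ gives $\lambda'\|w^+\|^2\le\lambda'\|w\|^2+\tau\|x_n-y\|^2$. Now apply (2) to $(y^+,w^+)$ and use $\lambda+\kappa\gamma_n^2=(1-\tau)\lambda'$:

$$\begin{aligned}\|\tilde x_{n+1}-y^+\|^2+\lambda\|w^+\|^2&\le(1-\tau)^2\|x_n-y\|^2+(1-\tau)\lambda'\|w^+\|^2\\&\le(1-\tau)\big(\|x_n-y\|^2+\lambda'\|w\|^2\big).\end{aligned}$$

Taking the infimum over $G$ and using $\|x_{n+1}-\tilde x_{n+1}\|\le\delta_n$ yields the claim. □

Iterating this estimate gives approximations of a late iterate at all scales $t\ge\eta$. Put

$$N_0(\eta):=2(\Gamma/\gamma)^2(R/\eta)^{2+2\kappa}.$$

**Lemma 3.3.** *Let $\eta>0$, $N\ge N_0(\eta)$ and $n\ge\alpha(\eta)+N$. Then for every $t\ge\eta$ there is $(y,w)\in G$ with*

$$\|x_n-y\|<2t\qquad\text{and}\qquad\|w\|<\frac{3R}{\gamma\sqrt N}\Big(\frac Rt\Big)^{\kappa}.$$

*Further, $\|x_n-z_n\|<7\eta/(1-\sigma)$.*

*Proof.* Put $j:=\alpha(\eta)$, $c:=(1+\kappa)\Gamma^2$ and

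$$\lambda:=\tfrac12(1+\kappa)\gamma^2N(t/R)^{2+2\kappa}.$$

The assumption on $N$ gives $\lambda\ge c$. Define $\lambda_n:=\lambda$ and $\lambda_l:=\lambda_{l+1}+(1+\kappa)\gamma_l^2$ for $l\in[j;n-1]$. Since $\lambda_l\le\lambda_{l+1}+c$, we have

$$(1+\kappa)\frac{\gamma_l^2}{\lambda_l}\ge\frac{\lambda_l-\lambda_{l+1}}{\lambda_{l+1}+c}\ge\log\frac{\lambda_l+c}{\lambda_{l+1}+c}.$$

Therefore

$$\prod_{l=j}^{n-1}\Big(1-\frac{\gamma_l^2}{\lambda_l}\Big)\le\Big(\frac{\lambda+c}{\lambda_j+c}\Big)^{1/(1+\kappa)}\le\Big(\frac{2\lambda}{(1+\kappa)\gamma^2N}\Big)^{1/(1+\kappa)}=\frac{t^2}{R^2}.$$

As $K(x_j,\lambda_j)\le R$, Lemma 3.2 yields $K(x_n,\lambda)\le t+\sum_{l\ge j}\delta_l<2t$. So some $(y,w)\in G$ satisfies $\|x_n-y\|<2t$ and $\|w\|<2t/\sqrt\lambda$, which gives the first claim.

This pair also satisfies $\Gamma\|w\|<2t$, because $\lambda\ge\Gamma^2$. For $t=\eta$, (3) therefore gives $(1-\sigma)\|s_n\|<6\eta$. The second claim follows since $\|z_n-\tilde z_n\|\le\delta_n<\eta$. □

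### 3.2. Rates of convergence under a partial uniform monotonicity assumption

Let $P$ be an orthogonal projection. We call $\rho$ a *rate for $P$* if

$$\forall\varepsilon\in(0,R]\ \forall n\ge\rho(\varepsilon)\ \big(\|P(x_n-\bar x)\|,\|P(z_n-\bar x)\|<\varepsilon\big).$$

For the rest of Section 3, given $\varepsilon\in(0,R]$, we abbreviate

$$\eta:=\frac{(1-\sigma)\varepsilon}{18},\qquad t_i:=2^i\eta,\qquad I:=\lceil\log_2(R/\eta)\rceil.$$

**Theorem 3.4.** *Let $\Theta$ be a $P$-modulus for $T$ at $\bar x$ on $\overline B_R(\bar x)$. Then*

$$\rho_1(\varepsilon):=\alpha(\eta)+\left\lceil\max\left\{N_0(\eta),\ \Big(\frac R\eta\Big)^{2\kappa}\frac{9R^4}{\gamma^2\Theta(\varepsilon/2)^2}\right\}\right\rceil$$

*is a rate for $P$.*

*Proof.* Let $N$ be the maximum above and let $n\ge\rho_1(\varepsilon)$. Take $(y,w)$ from Lemma 3.3 with $t=\eta$. Then $\langle y-\bar x,w\rangle\le R\|w\|<\Theta(\varepsilon/2)$, so $\|P(y-\bar x)\|<\varepsilon/2$. The same lemma gives

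$$\|x_n-y\|,\ \|z_n-y\|<2\eta+\frac{7\eta}{1-\sigma}\le\frac\varepsilon2,\tag{4}$$

and the claim follows. □

It matters that the modulus is tested at $(y,w)$. Testing it at $(\tilde z_n,u_n)$ and bounding $u_n$ by Lemma 3.3 would give the exponent $2+2\kappa$ of $1/\Theta$ instead of $2$.

If the modulus is available throughout the ball, we can compare the approximations at consecutive scales with each other.

**Theorem 3.5.** *Let $\Theta$ be a $P$-modulus of type $q$ for $T$ throughout $\overline B_R(\bar x)$, and put $S:=\sum_{i<I}(t_i/R)^{(1-\kappa)/q}$. Then*

$$\rho_2(\varepsilon):=\alpha(\eta)+\left\lceil\max\left\{N_0(\eta),\ \Big(\frac{36R^2S^q}{\gamma\,\Theta(\varepsilon/2)}\Big)^2\right\}\right\rceil$$

*is a rate for $P$. If $\sigma<1/\sqrt2$, then $S\le(1-2^{-(1-\kappa)/q})^{-1}$ for all $\varepsilon$.*

*In particular, for $\Theta(\varepsilon)=\mu\varepsilon^q$ with $q\ge2$, as $\varepsilon\to0$,*

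$$\rho_2(\varepsilon)-\alpha(\eta)=\begin{cases}O(\varepsilon^{-2q})&\text{if }\sigma<1/\sqrt2,\\ O\big(\varepsilon^{-2q}\log^{2q}(1/\varepsilon)\big)&\text{if }\sigma=1/\sqrt2,\\ O(\varepsilon^{-2q-2(\kappa-1)})&\text{if }\sigma>1/\sqrt2,\end{cases}$$

*with constants depending only on $R,\gamma,\Gamma,\sigma,\mu,q$.*

*Proof.* Let $N$ be the maximum above and let $n\ge\rho_2(\varepsilon)$. For $i<I$, take $(y_i,w_i)\in G$ from Lemma 3.3 with $t=t_i$. Put $(y_I,w_I):=(\bar x,0)$. Since $t_I\ge R$, this pair satisfies the bounds of that lemma for $t=t_I$. So for all $i<I$,

$$\|y_i-y_{i+1}\|<6t_i,\qquad\|w_i-w_{i+1}\|<\frac{6R}{\gamma\sqrt N}\Big(\frac R{t_i}\Big)^\kappa.$$

The weights $\pi_i:=(t_i/R)^{(1-\kappa)/q}/S$ sum to $1$. By the choice of $N$ and the type of $\Theta$,

$$\langle y_i-y_{i+1},w_i-w_{i+1}\rangle<\frac{36R^2}{\gamma\sqrt N}\Big(\frac{t_i}R\Big)^{1-\kappa}\le\pi_i^q\,\Theta(\varepsilon/2)\le\Theta(\pi_i\varepsilon/2).$$

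Hence $\|P(y_i-y_{i+1})\|<\pi_i\varepsilon/2$. Summing over $i$ gives $\|P(y_0-\bar x)\|<\varepsilon/2$. Together with (4) for $y_0$, this shows that $\rho_2$ is a rate.

For the remaining claims, note that $\kappa<1$ exactly when $\sigma<1/\sqrt2$, and that $t_i<R$ for $i<I$. So for $\kappa<1$, the geometric sum $S$ has the stated bound. For $\kappa=1$ we have $S=I$, and for $\kappa>1$ we have $S^q=O(\varepsilon^{1-\kappa})$. In each case $N_0(\eta)=O(\varepsilon^{-2-2\kappa})$ is of at most the displayed order, as $q\ge2$. □

### 3.3. Rates of convergence under a full uniform monotonicity assumption

For comparison, we record what happens for $P=\mathrm{Id}$. Here the usual descent argument behind linear convergence results such as those in [14] replaces the square of the modulus in [10, Theorem 3.19] by its first power.

**Proposition 3.6.** *Let $\Theta$ be a modulus for $T$ at $\bar x$ on $\overline B_{2R}(\bar x)$. Then*

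$$\rho_3(\varepsilon):=\alpha(\eta)+\sum_{i<I}\left\lceil\max\left\{\frac{64}{1-\sigma^2},\ \frac{8t_i^2}{\gamma\,\Theta(t_i/2)}\right\}\right\rceil$$

*is a rate for $\mathrm{Id}$. For $\Theta(\varepsilon)=\mu\varepsilon^q$, the sum is $O(\log(1/\varepsilon))$ if $q=2$ and $O(\varepsilon^{2-q})$ if $q>2$.*

*Proof.* The sequence $d_n:=\|x_n-\bar x\|+\sum_{l\ge n}\delta_l$ is nonincreasing and bounded by $R$. Let $t=t_i$ with $i<I$, and let $n\ge\alpha(\eta)$ satisfy $d_n\in(2t,4t]$. Then $\|x_n-\bar x\|\in[t,4t]$. So either $\|s_n\|\ge t/2$ or $\|\tilde z_n-\bar x\|\in[t/2,2R]$. By (1) for $(\bar x,0)$,

$$\|x_n-\bar x\|^2-\|\tilde x_{n+1}-\bar x\|^2\ge\psi:=\min\{(1-\sigma^2)t^2/4,\ 2\gamma\Theta(t/2)\}.$$

Thus $d_n-d_{n+1}\ge\psi/(8t)$, and there are at most $\lceil16t^2/\psi\rceil$ such $n$. It follows that $d_n\le2\eta$ for $n\ge\rho_3(\varepsilon)$. By (3), we then also have $\|z_n-\bar x\|\le2\eta+2\eta/(1-\sigma)<\varepsilon$. The last claim follows by summing over $i$. □

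## 4. Applications to the primal-dual method

We recall the setting of [6]. Let $A$ be maximally monotone on $\mathcal H$, let $C:\mathcal H\to\mathcal H$ be monotone and $\nu_0$-Lipschitzian, and let $z\in\mathcal H$. For $i\in[1;m]$, let $\mathcal G_i$ be a Hilbert space, $r_i\in\mathcal G_i$, and $L_i:\mathcal H\to\mathcal G_i$ a nonzero bounded linear operator. Let $B_i$ be maximally monotone on $\mathcal G_i$, and let $D_i$ be monotone with $D_i^{-1}:\mathcal G_i\to\mathcal G_i$ being $\nu_i$-Lipschitzian. With $B_i\,\square\,D_i:=(B_i^{-1}+D_i^{-1})^{-1}$, the primal problem is

$$\text{(P)}\qquad\text{find }\bar x\in\mathcal H\text{ with }z\in A\bar x+\sum_{i=1}^mL_i^*(B_i\,\square\,D_i)(L_i\bar x-r_i)+C\bar x.$$

On $\mathcal K:=\mathcal H\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_m$, define

$$M(x,v_1,\dots,v_m):=(Ax-z)\times\prod_{i=1}^m(r_i+B_i^{-1}v_i),$$

$$Q(x,v_1,\dots,v_m):=\Big(Cx+\sum_{i=1}^mL_i^*v_i,\ D_1^{-1}v_1-L_1x,\ \dots,\ D_m^{-1}v_m-L_mx\Big).$$

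By the proof of [6, Theorem 3.1], $M$ is maximally monotone, and $Q$ is monotone and Lipschitzian with constant

$$\beta:=\max\{\nu_0,\dots,\nu_m\}+\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2}.$$

Moreover, $M+Q$ has a zero if (P) is solvable, and each zero consists of a solution of (P) and a solution of its dual.

The method of Combettes and Pesquet is the iteration $(*)$ for the pair $(M,Q)$, up to the signs of some error terms. We denote its sequences by $\mathbf x_n$ and $\mathbf p_n$ (in place of $x_n$ and $z_n$), and their primal components by $x_n$ and $p_n$. We fix $\bar{\mathbf x}\in\operatorname{zer}(M+Q)$ and use the assumptions and notation of Section 3 for this iteration. In the notation of [10, Theorems 4.7 and 4.8], one may take $\gamma=1/k$, $\sigma=1-1/k$, $\Gamma=\sigma/\beta$, $R=L$ and the same $\alpha$. The moduli there are given on balls of radius $H\ge2R$.

Let $P_0,\dots,P_m$ be the projections onto the summands of $\mathcal K$. The operators attached to the components are

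$$T_0:=A+C,\qquad T_i:=B_i^{-1}+D_i^{-1}\quad(i\in[1;m]).$$

### 4.1. Rates of convergence for single components

**Lemma 4.1** (essentially [10, Lemma 4.4])**.** *A modulus for $T_i$ at $P_i\bar{\mathbf x}$ on $\overline B_r(P_i\bar{\mathbf x})$ is a $P_i$-modulus for $M+Q$ at $\bar{\mathbf x}$ on $\overline B_r(\bar{\mathbf x})$. The same holds for moduli throughout these balls.*

*Proof.* The operator $M+Q$ is the sum of $T_0\times\dots\times T_m$, a constant and a skew-adjoint linear map. So for $(\mathbf y,\mathbf w),(\mathbf y',\mathbf w')\in M+Q$ there are $g_l\in T_l(P_l\mathbf y)$ and $g_l'\in T_l(P_l\mathbf y')$ with

$$\langle\mathbf y-\mathbf y',\mathbf w-\mathbf w'\rangle=\sum_{l=0}^m\langle P_l(\mathbf y-\mathbf y'),g_l-g_l'\rangle.$$

Every summand is nonnegative, so the sum is at least its $i$-th term. □

Our main result now follows.

**Theorem 4.2.** *Let $i\in[0;m]$.*

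1. *If $\Theta$ is a modulus for $T_i$ at $P_i\bar{\mathbf x}$ on $\overline B_R(P_i\bar{\mathbf x})$, then*
$$\forall\varepsilon\in(0,R]\ \forall n\ge\rho_1(\varepsilon)\ \big(\|P_i(\mathbf x_n-\bar{\mathbf x})\|,\|P_i(\mathbf p_n-\bar{\mathbf x})\|<\varepsilon\big),$$
*with $\rho_1$ as in Theorem 3.4.*
2. *If $\Theta$ is a modulus of type $q$ for $T_i$ throughout $\overline B_R(P_i\bar{\mathbf x})$, then the same holds with $\rho_2$ from Theorem 3.5.*
3. *If every $T_l$ has a modulus $\Theta_l$ at $P_l\bar{\mathbf x}$ on $\overline B_{2R}(P_l\bar{\mathbf x})$, then the same holds for all components with $\rho_3$ from Proposition 3.6, where $\Theta(\varepsilon):=\min_l\Theta_l(\varepsilon/\sqrt{m+1})$.*

*Proof.* Items 1 and 2 follow from Lemma 4.1 and Theorems 3.4 and 3.5. For item 3, a vector of norm at least $\varepsilon$ has a component of norm at least $\varepsilon/\sqrt{m+1}$. By Lemma 4.1, $\Theta$ is therefore a modulus for $M+Q$ at $\bar{\mathbf x}$ on $\overline B_{2R}(\bar{\mathbf x})$, and Proposition 3.6 applies. □

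### 4.2. Lower bounds

Call an instance of the method *$\sigma$-normalized* if $\beta=\sigma$, $\gamma_n=1$ for all $n$, all errors vanish and $\|\mathbf x_0-\bar{\mathbf x}\|\le1$. In the following example, a wave packet travels through the dual space for a long time before it displaces the primal variable.

**Theorem 4.3.** *Let $\sigma\in(0,1)$, $\theta\ge1$ and $a:=\sigma^2/(128\theta)$. There is $\varepsilon_0>0$, depending only on $\sigma$ and $\theta$, with the following property.*

*Let $\varepsilon\in(0,\varepsilon_0]$, and let $\Theta:(0,\infty)\to(0,\infty)$ be continuous with $\Theta(t)/t^2$ nondecreasing and $\Theta(1)\le\theta$. Then there is a finite dimensional $\sigma$-normalized instance with $\mathcal H=\mathbb R$, $m=1$ and $\bar{\mathbf x}=0$ such that $\Theta$ is a modulus for $T_0$ throughout $\mathbb R$ and*

$$\exists n\ge\frac{a^2}{2\,\Theta(4\varepsilon)^2}\ \big(x_n,p_n\ge\varepsilon\big).$$

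*Proof.* Choose $\varepsilon_0$ so that all $\varepsilon\le\varepsilon_0$ satisfy

$$32\theta\varepsilon^2<a\qquad\text{and}\qquad14(32\theta\varepsilon^2/a)^{3/4}\le\varepsilon.\tag{5}$$

Then $4\varepsilon\le1$, and so $\vartheta:=\Theta(4\varepsilon)\le16\theta\varepsilon^2<a$. Put $k:=\lfloor a/\vartheta\rfloor$ and $\ell:=a/(\varepsilon\sqrt k)$. We get

$$k\ge\frac a{2\vartheta}\ge\frac a{32\theta\varepsilon^2},\qquad\ell^2\le32\theta a=\frac{\sigma^2}4.\tag{6}$$

*The operators.* Put $\phi(t):=\Theta(t)/t$ and $\phi(0):=0$. This function is continuous, nondecreasing and superadditive. Let $Ax:=\operatorname{sgn}(x)\phi(2|x|)$, which is maximally monotone. For $x>x'$ we have $Ax-Ax'\ge\phi(x-x')$. If $x,x'$ have the same sign, this follows from superadditivity, and otherwise from $2\max\{|x|,|x'|\}\ge x-x'$. So $\Theta$ is a modulus for $A$ throughout $\mathbb R$.

Let $\mathcal G_1$ have the orthonormal basis $e_0,\dots,e_{k^2+2k}$. Let $U$ be the shift with $Ue_0=0$ and $Ue_{i+1}=e_i$. Define

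$$B_1^{-1}:=(\mathrm{Id}-U)(\mathrm{Id}+U)^{-1}.$$

This linear map is monotone since $\langle v-Uv,v+Uv\rangle\ge0$, and its resolvent is $(\mathrm{Id}+U)/2$. Let $L_1x:=\ell xe_0$, and let $C$, $D_1^{-1}$, $z$ and $r_1$ be zero. With $\nu_0=\nu_1:=\sigma-\ell$ we have $\beta=\sigma$, and $0\in\operatorname{zer}(M+Q)$.

Write $v_n$ for the dual component of $\mathbf x_n$. We start from

$$x_0:=0,\qquad v_0:=-\frac1{2\sqrt k}\sum_{i\ge0,\ |i-k^2|<2k}e_{i+1},$$

so that $\|\mathbf x_0\|\le1$.

*The dual sequence.* The coordinates with index $i\ge1$ are not affected by $L_1$. In each step, each of them is replaced by its average with the next one (read as zero beyond the last index). Hence, if $X_n$ is binomially distributed with parameters $n$ and $1/2$,

$$\xi_n:=-\langle v_n,e_1\rangle=\frac{\Pr(|X_n-k^2|<2k)}{2\sqrt k}\ge0.$$

For $n\in[2k^2;2k^2+k]$ we have $\mathbb E(X_n-k^2)^2\le n/4+k^2/4\le k^2$. By Chebyshev's inequality, $\xi_n\ge3/(8\sqrt k)$ for these $n$.

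*The primal sequence.* Let $\omega_n$ and $\hat\omega_n$ be the $e_0$-coordinates of $\mathbf x_n$ and $\mathbf p_n$. The iteration gives

$$p_n=J_A(x_n-\ell\omega_n),\qquad\hat\omega_n=\tfrac12(\omega_n+\ell x_n-\xi_n),$$

$$x_{n+1}=p_n+\ell(\omega_n-\hat\omega_n),\qquad\omega_{n+1}=\hat\omega_n+\ell(p_n-x_n).$$

Substituting, we obtain the scalar recursion

$$p_{n+1}+Ap_{n+1}=x_{n+1}-\ell\omega_{n+1}=(1-\ell^2)p_n+\ell\xi_n.\tag{7}$$

As $p_0=0$, it follows that $p_n\ge0$ for all $n$.

Suppose that $p_n<2\varepsilon$ for all $n\in[2k^2;2k^2+k]$. Sum (7) over $n\in[2k^2;2k^2+k-1]$ and use $A(2\varepsilon)=\vartheta/(4\varepsilon)$:

$$\frac{3a}{8\varepsilon}\le\ell\sum_n\xi_n\le2\varepsilon+\frac{k\vartheta}{4\varepsilon}+2k\ell^2\varepsilon\le\frac1\varepsilon\Big(2\varepsilon^2+\frac a4+2a^2\Big).$$

This is impossible, because $2\varepsilon^2<a/16$ and $2a^2\le a/16$. So $p_n\ge2\varepsilon$ for some $n\ge2k^2\ge a^2/(2\vartheta^2)$.

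Finally, $Q$ is $\frac12$-Lipschitzian by (6). So Lemma 3.3 applies with $\frac12$ in place of $\sigma$, that is with $\kappa=\frac13$, and with $R=\gamma=\Gamma=1$ and $\alpha\equiv0$. For $\eta=k^{-3/4}$ we have $N_0(\eta)=2k^2$. By (5) and (6), we get $|x_n-p_n|<14k^{-3/4}\le\varepsilon$, and hence $x_n\ge\varepsilon$. □

Combining Theorem 4.2(2) with Theorem 4.3 for $\theta=\max\{1,\mu\}$ gives the exact order.

**Corollary 4.4.** *Fix $\mu>0$, $q\ge2$ and $\sigma\in(0,1/\sqrt2)$. Consider all $\sigma$-normalized instances in which $T_0$ has the modulus $\mu\varepsilon^q$ throughout $\mathcal H$. The least rate for $P_0$ that is valid for all of them lies between two positive constant multiples of $\varepsilon^{-2q}$ for all small $\varepsilon$.*

**Remark 4.5.** For any $\sigma<1$, take $\Theta(t)=\mu t^2$ in Theorem 4.3 and let $\mu\to0$ with $\varepsilon$ fixed. This shows that the exponent $2$ of $1/\Theta$ in $\rho_1$ cannot be lowered, even at the cost of an arbitrary factor depending on $\varepsilon$ and $\sigma$. The dual dimension in these examples grows with $1/\Theta(4\varepsilon)$, so the lower bounds concern rates that do not depend on the dimension.

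### 4.3. Rates of convergence for convex programs

The dual operator in Theorem 4.3 is not a subdifferential. Under strong monotonicity of $T_0$, the order $\varepsilon^{-4}$ indeed cannot occur when all the $T_i$ are subdifferentials.

**Theorem 4.6.** *Let $\sigma<1$ be arbitrary. Assume that $T_i=\partial f_i$ with $f_i$ proper, convex and lower semicontinuous for all $i\in[0;m]$, and that $T_0$ is $\mu$-strongly monotone. Then there is $c>0$, depending only on $R,\gamma,\Gamma,\sigma,\mu$, such that*

$$\rho_4(\varepsilon):=\alpha(\varepsilon/c)+\lceil c\,\varepsilon^{-2}\rceil$$

*is a rate for $P_0$. The order $\varepsilon^{-2}$ is optimal already for $\sigma$-normalized instances with $\mathcal K=\mathbb R^2$.*

*Proof.* We write $\lesssim$ for inequalities up to a factor depending only on the listed data. For $\mathbf w\in\mathcal K$, put $\mathbf w':=P_0\mathbf w$ and $\mathbf w'':=\mathbf w-\mathbf w'$. The operator $T:=M+Q$ is the saddle operator of the convex-concave function

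$$\Lambda(x,v_1,\dots,v_m):=f_0(x)-\langle z,x\rangle+\sum_{i=1}^m\big(\langle L_ix-r_i,v_i\rangle-f_i(v_i)\big).$$

For $(\mathbf y,\mathbf w),(\mathbf y_+,\mathbf w_+)\in T$, the two subgradient inequalities at the intermediate point $\mathbf y_+'+\mathbf y''$ give

$$\Lambda(\mathbf y_+)-\Lambda(\mathbf y)\ge\langle\mathbf w'-\mathbf w_+'',\mathbf y_+-\mathbf y\rangle.\tag{8}$$

Taking either pair to be $(\bar{\mathbf x},0)$ shows that $|\Lambda(\mathbf y)-\Lambda(\bar{\mathbf x})|\le\|\mathbf w\|\,\|\mathbf y-\bar{\mathbf x}\|$.

*An exact orbit.* Fix $\eta>0$ and $j\ge\alpha(\eta)$. Let $(\mathbf y_j,\mathbf w_j):=(\tilde z_j,u_j)$. For $l\ge j$, define $(\mathbf y_{l+1},\mathbf w_{l+1})\in T$ by $\mathbf y_{l+1}+\gamma_l\mathbf w_{l+1}=\mathbf y_l$. By (3), we have $\|\mathbf w_j\|\lesssim\|s_j\|\lesssim1$ and $\|\mathbf y_l-\bar{\mathbf x}\|\le\|\mathbf y_j-\bar{\mathbf x}\|\lesssim1$.

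Lemma 4.1 gives $\langle\mathbf w_l-\mathbf w_{l+1},\mathbf w_{l+1}\rangle\ge\mu\gamma_l\|\mathbf w_{l+1}'\|^2$. So the classical monotonicity of proximal residuals [4] takes the form

$$\|\mathbf w_{l+1}\|^2+2\mu\gamma_l\|\mathbf w_{l+1}'\|^2\le\|\mathbf w_l\|^2.$$

Thus $\|\mathbf w_l\|\le\|\mathbf w_j\|$ and $\sum_{l\ge j}\|\mathbf w_l'\|^2\lesssim\|\mathbf w_j\|^2$. By (8),

$$\gamma_l\|\mathbf w_{l+1}''\|^2\le\Lambda(\mathbf y_{l+1})-\Lambda(\mathbf y_l)+\gamma_l\langle\mathbf w_l',\mathbf w_{l+1}'\rangle.$$

Summing over $l$ yields

$$\sum_{l\ge j}\|\mathbf w_l\|^2\lesssim\|\mathbf w_j\|+\|\mathbf w_j\|^2\lesssim\|s_j\|.\tag{9}$$

*Comparison with the iterates.* Put $\Delta_j:=\sup_{l\ge j}\|\mathbf x_l-\mathbf y_l\|<\infty$ and $E_j:=\sum_{l\ge j}\|s_l\|^2$. Apply (1) to $(\mathbf y_{l+1},\mathbf w_{l+1})$, and use Young's inequality and $\|\mathbf x_{l+1}-\tilde x_{l+1}\|\le\delta_l$:

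$$\|\mathbf x_{l+1}-\mathbf y_{l+1}\|^2+\frac{1-\sigma^2}2\|s_l\|^2\le\|\mathbf x_l-\mathbf y_l\|^2+\frac{2\Gamma^2}{1-\sigma^2}\|\mathbf w_{l+1}\|^2+2\Delta_j\delta_l.$$

Since $\mathbf x_j-\mathbf y_j=s_j$, summation and (9) give $\Delta_j^2+E_j\lesssim\|s_j\|+\Delta_j\eta$. After absorbing the last term, there is $c_1\lesssim1$ such that

$$\Delta_j^2+E_j\le c_1(\|s_j\|+\eta^2)\qquad\text{for all }j\ge\alpha(\eta).\tag{10}$$

*The choice of $j$.* Let $N:=\lceil2c_1/\eta^2\rceil$. Suppose that $\|s_j\|>\eta^2$ for all $j\in[\alpha(\eta);\alpha(\eta)+2N]$. For these $j$, (10) gives $E_j-E_{j+1}=\|s_j\|^2\ge E_j^2/(4c_1^2)$. So $1/E_j$ grows by at least $1/(4c_1^2)$ in each of the first $N$ steps. It follows that

$$N\eta^4<E_{\alpha(\eta)+N}\le4c_1^2/N,$$

contradicting the choice of $N$.

So some $j$ in this interval satisfies $\|s_j\|\le\eta^2$. Consider the orbit started at this $j$, and let $n\ge j$. By (10), $\|\mathbf x_n-\mathbf y_n\|\lesssim\eta$ and $\|\mathbf x_n-\mathbf p_n\|\le\sqrt{E_j}+\delta_n\lesssim\eta$. Also,

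$$\mu\|P_0(\mathbf y_n-\bar{\mathbf x})\|^2\le\langle\mathbf y_n-\bar{\mathbf x},\mathbf w_n\rangle\lesssim\|\mathbf w_j\|\lesssim\eta^2.$$

Taking $\eta$ to be a small multiple of $\varepsilon$ gives a rate $\alpha(\varepsilon/c_2)+\lceil c_3\varepsilon^{-2}\rceil$ with $c_2,c_3\lesssim1$. We apply this to the least Cauchy modulus, which is nonincreasing and at most $\alpha$, and obtain $\rho_4$ with $c:=\max\{c_2,c_3\}$.

*Optimality.* Let $\mathcal H=\mathcal G_1=\mathbb R$, $A=\mu\,\mathrm{Id}$ and $L_1=\ell\,\mathrm{Id}$ with $\ell:=4\mu\varepsilon<\sigma$. Let $B_1^{-1},D_1^{-1},C,z,r_1$ be zero, and put $\nu_0=\nu_1:=\sigma-\ell$. With $\gamma_n=1$ and no errors, the iteration is given by the matrix

$$\frac1{1+\mu}\begin{pmatrix}1-(1+\mu)\ell^2&-\ell\\ \ell&1+\mu-\ell^2\end{pmatrix}.$$

As $\ell\to0$, it has a simple eigenvalue $1-\ell^2/\mu+o(\ell^2)$ with eigenvector $(-\ell/\mu+o(\ell),1)$. Start at the corresponding unit vector and let $n:=\lfloor\mu/\ell^2\rfloor=\lfloor1/(16\mu\varepsilon^2)\rfloor$. Then $|x_n|=(4/\mathrm e+o(1))\varepsilon$, which exceeds $\varepsilon$ for small $\varepsilon$. □
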